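# Sampling constraints in average: the sharp bound on the feedback gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillet and Stoltz impose a constraint in average by feeding its expectation back into the temperature of a Langevin dynamics, and they prove convergence when the feedback gain is small. For the overdamped dynamics on a torus, we determine how large the gain can be in a result that is uniform over systems. Under their assumptions (a monotonicity condition and a logarithmic Sobolev inequality with rate $\rho$) and an exponential moment bound, the critical gain is
$$\gamma_c=\frac{\rho\,T_*^3}{\sigma_A\sigma_V+\operatorname{Cov}(A,V)}.$$
Here $T_*$ is the target temperature, and the standard deviations and covariance are those of the observable $A$ and the potential $V$ at equilibrium. For gains up to any fixed fraction of $\gamma_c$, convergence is exponential on an entropy neighborhood of uniform size. Above $\gamma_c$, no such neighborhood exists. For any tolerance, we construct a smooth three-dimensional system whose initial entropy and temperature error are below that tolerance, but whose constraint oscillates forever with amplitude as large as desired. This happens even for a constraint on the mean energy, whose equilibrium is linearly stable at every gain.

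---

A common task in molecular simulation is to find the temperature at which a canonical average takes a prescribed value, and to sample configurations at that temperature. Maillet and Stoltz [1] proposed to do both at once, by letting the temperature drift at a speed proportional to the current error in the constraint. The proportionality factor $\gamma$, which we call the gain, sets the speed of the method. Their convergence theorems require it to be small.

One may suspect that this restriction comes only from their entropy method. For the simplest constraint, on the mean energy, the linearized dynamics is stable for all $\gamma>0$. We show that the restriction is real, and that a suitably optimized entropy argument gives the exact limit of uniform convergence. Most of the work goes into the examples which prove optimality.

Section 1 recalls the dynamics and earlier work. Section 2 states the convergence theorem and the matching counterexample. Section 3 describes the three ingredients of the counterexample, and Section 4 contains all the proofs.

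## 1. Setting of the problem

### 1.1 The feedback dynamics

We set $k_{\rm B}=1$. Let $\mathcal M$ be a flat torus, $V\in C^2(\mathcal M)$ a potential and $A\in C^3(\mathcal M)$ an observable. Averages with respect to the canonical density $\mu_T\propto e^{-V/T}$ are written $\langle\cdot\rangle_T$. The overdamped dynamics of [1] is
$$dq_t=-\nabla V(q_t)\,dt+\sqrt{2T(t)}\,dW_t,\qquad T'(t)=-\gamma\,\mathbb E\,A(q_t).$$
In terms of the law $\psi$ of $q_t$, it reads
$$\partial_t\psi=T\,\nabla\cdot(\mu_T\nabla f),\qquad f=\frac{\psi}{\mu_T},\qquad T'=-\gamma\int A\psi. \tag{1}$$
If $T^0>0$ and $\psi^0\in H^2(\mathcal M)$ is a probability density, then (1) has a unique solution for a time at least $T^0/(2\gamma\|A\|_\infty)$ [1, Theorem 1]. The solution can therefore be continued as long as $T$ stays away from zero. All initial data below are of this kind.

We write
$$\operatorname{Ent}_\mu(f)=\int f\ln f\,d\mu-\int f\,d\mu\,\ln\!\int f\,d\mu,\qquad \mathcal D_T(f,h)=\int\nabla f\cdot\nabla h\;\mu_T,$$
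and $\mathcal D_T(f)=\mathcal D_T(f,f)$. As in [1], the spatial and total entropies are
$$E(t)=\operatorname{Ent}_{\mu_{T(t)}}(f),\qquad \mathcal E(t)=E(t)+\tfrac12(T(t)-T_*)^2.$$

### 1.2 Assumptions

Fix an interval $I=[T_{\min},T_{\max}]$ with $0<T_{\min}<T_*<T_{\max}$, and positive constants $\alpha,a,\rho,K$.

**Assumption 1.** $\langle A\rangle_{T_*}=0$, and $\alpha\le \langle A\rangle_T/(T-T_*)\le a$ for $T\in I\setminus\{T_*\}$.

**Assumption 2.** For $T\in I$ and $f\in H^1(\mathcal M)$, $\operatorname{Ent}_{\mu_T}(f^2)\le\frac4\rho\mathcal D_T(f)$.

**Assumption 3.** $\big\langle\exp\big((|A|+|V-\langle V\rangle_{T_*}|)/K\big)\big\rangle_{T_*}\le2$.

The first two are those of [1], with the same normalization of $\rho$. The third holds for every system if $K$ is large enough. It only names a quantity on which our constants depend, in place of $\|A\|_\infty$ and $\|V\|_\infty$.

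Let $\sigma_A,\sigma_V$ be the standard deviations of $A,V$ under $\mu_{T_*}$, and let $r$ be their correlation coefficient. Since $\partial_T\langle A\rangle_T=T^{-2}\operatorname{Cov}_T(A,V)$, Assumption 1 gives
$$r\sigma_A\sigma_V\ge\alpha T_*^2>0. \tag{2}$$

### 1.3 Previous results

#### 1.3.1 Convergence at small gain

Under Assumptions 1 and 2, Theorem 2 of [1] gives $\gamma_0>0$ such that $\mathcal E$ decays exponentially whenever $\gamma\le\gamma_0$ and $\mathcal E(0)\le\frac12\operatorname{dist}(T_*,\partial I)^2$. This neighborhood is uniform, in that it depends on the system only through $I$ and $T_*$. Theorem 3 of [1] is the analogous statement for the $L^2$ entropy under a Poincaré inequality. The proof of the former requires in particular
$$\gamma<\frac{\rho\,T_{\min}^3}{8\|A\|_\infty\|V\|_\infty}. \tag{3}$$
We know of no earlier work on the optimal value of $\gamma_0$.

#### 1.3.2 Related dynamics

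System (1) is an integral controller. Sufficient small-gain conditions are known for linear infinite-dimensional plants with static nonlinearities [2] and for stable nonlinear plants [3]. Primal-dual Langevin sampling [4] adjusts a Lagrange multiplier in place of the temperature. It converges under convexity assumptions, and a variant converges under a logarithmic Sobolev inequality.

The closest counterexample is that of Mourrat and Pillaud-Vivien [5], for the mean-field Langevin descent-ascent flow. That flow is locally stable [6, 7], yet at strong coupling and small noise it has oscillating solutions, which start near a limit cycle of the noiseless dynamics. Our examples need a different mechanism, since they must start arbitrarily close to equilibrium and exist at every gain above an exact threshold.

## 2. The critical gain

Define
$$\gamma_c=\frac{\rho\,T_*^3}{(1+r)\,\sigma_A\sigma_V}.$$
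For the energy constraint $A=V-\langle V\rangle_{T_*}$, this equals $\rho T_*/(2C_V)$, where $C_V=\sigma_V^2/T_*^2$ is the configurational heat capacity.

### 2.1 Convergence below the critical gain

**Theorem 1.** *Let $0<\kappa<1$. There are $\mathcal E_0,C,c>0$, depending only on $I,T_*,\alpha,a,\rho,K,\kappa$, with the following property. If $(\mathcal M,V,A)$ satisfies Assumptions 1–3, $0<\gamma\le\kappa\gamma_c$ and $\mathcal E(0)\le\mathcal E_0$, then the solution of (1) is global and*
$$\mathcal E(t)\le C\,\mathcal E(0)\,e^{-c\gamma t}.$$

**Remark 1.** For $N$ independent identical particles and an additive observable, the bound (3) is of order $N^{-2}$, whereas $\gamma_c$ is of order $N^{-1}$. The latter is the scaling used in the simulations of [1]. On the other hand, our neighborhood may be smaller than that of [1].

### 2.2 Sustained oscillations above the critical gain

The following is our main result.

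**Theorem 2.** *Fix $I,T_*,\rho$, numbers $s_A,s_V>0$ and $r_0\in(0,1]$, and a gain*
$$\gamma>\frac{\rho\,T_*^3}{(1+r_0)\,s_As_V}.$$
*There are constants $\alpha,a,K$ such that the following holds for every $\varepsilon>0$ and $M>0$. There exist a three-dimensional torus and smooth functions $V,A$ on it which satisfy Assumptions 1–3, with $(\sigma_A,\sigma_V,r)$ within $\varepsilon$ of $(s_A,s_V,r_0)$. There also exist $T^0,T^1\in I$ such that the solution of (1) starting from $(T^0,\mu_{T^1})$ is global and satisfies:*

1. *$\mathcal E(0)\le\varepsilon$ and $\int(f(0)-1)^2\mu_{T^0}\le\varepsilon$;*
2. *$|T(t)-T_*|\le\varepsilon$ for all $t\ge0$;*
3. *$\displaystyle\limsup_{t\to\infty}\int A\psi\ge M$, $\ \displaystyle\liminf_{t\to\infty}\int A\psi\le-M$, and $\ \displaystyle\liminf_{t\to\infty}E(t)\ge M$.*

*If $r_0=1$ and $s_A=s_V$, one can take $A=V-\langle V\rangle_{T_*}$.*

Thus Theorem 1 is false for every $\kappa>1$, even for the energy constraint and even if no rate is required. Assumption 2 implies the Poincaré inequality of [1] with the same $\rho$. Hence neither convergence theorem of [1] extends to all gains up to $\kappa\gamma_c$ with $\kappa>1$, however much its uniform neighborhood is reduced. Items 2 and 3 also show that a flat temperature record does not certify convergence.

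**Remark 2 (Scope).** The threshold is sharp over the class of systems, and an individual system may tolerate larger gains. The examples depend on $\gamma$, $\varepsilon$ and $M$. Their tori are small, $\|V\|_\infty$ is not bounded uniformly, and $V$ is not a pair potential. We do not treat the kinetic Langevin version of the method.

### 2.3 Comparison with linear stability

**Proposition 3.** *Under Assumptions 1 and 2, if $(1-r)\gamma<(1+r)\gamma_c$, then all eigenvalues of the linearization of (1) at $(T_*,\mu_{T_*})$, on perturbations of zero mass, have negative real part. For the energy constraint, this holds for every $\gamma>0$.*

The transition at $\gamma_c$ is therefore invisible to linearization.

## 3. Construction of the examples

### 3.1 Motivation: a Gaussian model

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$, let $r\in(0,1]$, and put $v=re_1+\sqrt{1-r^2}\,e_2$. Imagine a variable $X\in\mathbb R^4$ whose equilibrium law is Gaussian with unit covariance. Let the energy be proportional to $v\cdot X$ and the observable to $X_1$. Suppose that $X$ relaxes like an Ornstein–Uhlenbeck process with mobility $\mathrm{Id}+B(\theta)$, where $\theta$ is a rescaled temperature deviation and $B(\theta)$ is symmetric positive semidefinite. The rescaled lag $z$ of the mean of $X$ behind its equilibrium value then obeys
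$$\dot\theta=g(z_1-r\theta),\qquad \dot z=g(z_1-r\theta)\,v-z-B(\theta)z, \tag{4}$$
where $g$ is a rescaled gain.

Where $B=0$, we have $z\cdot\dot z=g(z_1-r\theta)(v\cdot z)-|z|^2$. Suppose that $|z|\gg|\theta|$ and that $z$ lies on the bisector of $e_1$ and $v$. Then $|z|$ grows when $g(1+r)>2$, which corresponds to $\gamma>\gamma_c$. This growth is normally transient, because $|\theta|$ soon becomes large. We make it permanent by turning $z$ into nearly $-z$ each time $|\theta|$ reaches $1$.

Strong damping transverse to a slowly turning line drags a vector along with almost no loss. This is the dragging form of the Zeno effect [8]. However, a damping that depends only on $\theta$ is crossed twice, and the return passage undoes the rotation. We therefore use two coordinates to make $\theta$ advance quickly and retreat very slowly. The bulk of $z$ is stored in the other two coordinates, where a weak damping has time to act only during the retreat.

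Write (4) as $\dot x=\mathcal F(x)$ with $x=(\theta,z)$. A $C^1$ path is a *$\delta$-solution* if $\int_J|\dot x-\mathcal F(x)|\le\delta$ on every subinterval $J$ of its domain of length at most $1$.

**Proposition 4.** *Let $0<r\le1$ and $g(1+r)>2$. For every large enough $L$, there are a Lipschitz positive semidefinite matrix function $B$ and $\delta>0$ with the following property. Every $\delta$-solution with $\theta(0)=1$ and $|z(0)-2L^{2/3}v|\le1$ satisfies $|\theta|\le2$ and $|z|\le5L$ on its domain. If it is defined on $[0,\infty)$, then $|z|\ge L/4$ at all large times, and each of the inequalities $z_1\ge L/4$ and $z_1\le-L/4$ holds at arbitrarily large times.*

The dynamics (1) has no adjustable mobility. The next two steps produce one from the potential alone.

### 3.2 A finite-state approximation

A *network* on a finite set $\mathcal S$ is a family of forms
$$Q_T(F,F')=\sum_{\{i,j\}}c_{ij}(T)(F_i-F_j)(F'_i-F'_j),\qquad T\in I,$$
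where the conductances $c_{ij}\ge0$ are continuous and the graph $\{c_{ij}(T)>0\}$ is connected for each $T$. We write $Q_T(F)=Q_T(F,F)$, and treat vector-valued arguments componentwise.

Let $x_T\in\mathbb R^4$ be continuous in $T\in I$. On $\mathcal S=\{0,\dots,n\}^4$, set
$$X(i)=\frac{2i-(n,n,n,n)}{\sqrt n},\qquad \pi_T(i)\propto e^{x_T\cdot X(i)}\prod_{l=1}^4\binom n{i_l}.$$
The Laplace transform of $X$ is $\prod_l\big[\cosh((s_l+x_{T,l})/\sqrt n)/\cosh(x_{T,l}/\sqrt n)\big]^n$. Hence, as $n\to\infty$,
$$\ln\pi_T\big(e^{s\cdot(X-x_T)}\big)\to\tfrac12|s|^2, \tag{5}$$
uniformly in $T\in I$ and locally uniformly in $s\in\mathbb R^4$.

**Proposition 5.** *Let $B_T$ be positive semidefinite and continuous in $T\in I$, and let $\eta>0$. For all large $n$, there is a network on $\mathcal S$ such that, for all $T\in I$ and $F\in\mathbb R^{\mathcal S}$,*
$$\operatorname{Ent}_{\pi_T}(F^2)\le(2+\eta)\,Q_T(F),$$
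$$\big|Q_T(F,X)-(\mathrm{Id}+B_T)\,\pi_T\big(F(X-x_T)\big)\big|\le\eta\,\|F\|_{L^2(\pi_T)}.$$

### 3.3 Chambers and tubes

Diffusion between chambers joined by narrow tubes is known to reduce to a Markov chain; see for instance [9, 10]. We need a version in which each rate is a prescribed function of the temperature and the logarithmic Sobolev constant is preserved. Below, $\|\cdot\|_p$ is the norm of $L^p(\mu_T)$.

**Proposition 6.** *Let $Q_T$ be a network on a finite set $\mathcal S$, and let $\pi_T(i)\propto m_ie^{-V_i/T}$ be probabilities with $m_i>0$. There are $p>2$, depending only on $I$, and a sequence of the following objects:*

- *a three-dimensional torus $\mathcal M$ and a smooth potential $V$;*
- *a measurable label $\iota:\mathcal M\to\mathcal S$, and a compact set $G$ on which $\iota$ is continuous and $V=V_\iota$;*
- *linear maps $f\mapsto\bar f$ from $H^1(\mathcal M)$ to $\mathbb R^{\mathcal S}$ and $F\mapsto h^F_T$ from $\mathbb R^{\mathcal S}$ to $W^{1,\infty}(\mathcal M)$, the latter smooth in $T$.*

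*Along the sequence, uniformly in $T\in I$, $f\in H^1(\mathcal M)$ and $\max|F|\le1$:*

*(a) $\mu_T(\iota=i)=\pi_T(i)+o(1)$ and $\int_{G^c}e^{|V|/2T}\mu_T=o(1)$;*

*(b) $\|h_T^F-F_\iota\|_2+\|\partial_Th_T^F\|_2=o(1)$;*

*(c) $Q_T(\bar f)\le(1+o(1))\mathcal D_T(f)$ and $|\mathcal D_T(f,h_T^F)-Q_T(\bar f,F)|\le o(1)\mathcal D_T(f)^{1/2}$;*

*(d) $\|f-\bar f_\iota\|_p\le o(1)\mathcal D_T(f)^{1/2}$;*

*(e) if $\operatorname{Ent}_{\pi_T}(F^2)\le C_0Q_T(F)$ for all $T$ and $F$, then $\operatorname{Ent}_{\mu_T}(f^2)\le(C_0+o(1))\mathcal D_T(f)$.*

## 4. Proofs

We use the following standard facts about probability measures (see [11, 12]).

- **(F1)** For $f\ge0$, $\int\Phi f\,d\mu\le\operatorname{Ent}_\mu(f)+\int f\,d\mu\,\ln\int e^\Phi d\mu$.
- **(F2)** $\operatorname{Ent}_\mu(f)\le\|d\mu/d\mu'\|_\infty\operatorname{Ent}_{\mu'}(f)$ (Holley–Stroock).
- **(F3)** For a fair coin, $\operatorname{Ent}(F^2)\le\frac12(F_1-F_0)^2$ (Gross). For a product measure, the entropy is at most the sum of the expected one-coordinate entropies.
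- **(F4)** $\operatorname{Ent}_\mu(f^2)\le\operatorname{Ent}_\mu((f-\mu f)^2)+2\operatorname{Var}_\mu f$ (Rothaus). With Jensen's inequality, this gives $\operatorname{Ent}_\mu(f^2)\le C_p\|f-c\|^2_{L^p(\mu)}$ for all $p>2$ and $c\in\mathbb R$.

### 4.1 Proof of Theorem 1

Constants in this proof depend only on the quantities listed in the theorem. We may assume $\langle V\rangle_{T_*}=0$. Assumption 3 gives $\sigma_A,\sigma_V\le2K$. By (2), the numbers $\sigma_A$, $\sigma_V$ and $w=\sigma_V/\sigma_A$ are then bounded above and below, and $\gamma$ is bounded above.

**Control of averages by the entropy.** By Assumption 3, the function $\ln\langle e^{s_1A+s_2V}\rangle_{T_*}$ has uniformly bounded third derivatives for $|s_1|,|s_2|\le1/(2K)$. Changing the temperature shifts $s_2$ by $1/T_*-1/T$. Given $\eta>0$, we therefore have, for $\Phi\in\{A,V,V+wA\}$ and for $|s|$ and $|T-T_*|$ small enough,
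$$\ln\big\langle e^{s(\Phi-\langle\Phi\rangle_T)}\big\rangle_T\le\tfrac12(1+\eta)\operatorname{Var}_{T_*}(\Phi)\,s^2.$$
Apply (F1) with $s^2=2E/((1+\eta)\operatorname{Var}_{T_*}\Phi)$ and both signs of $s$. There is $\mathcal E_1>0$ such that, whenever $\mathcal E\le\mathcal E_1$,
$$\Big(\int\Phi\,(\psi-\mu_T)\Big)^2\le2(1+\eta)\operatorname{Var}_{T_*}(\Phi)\,E. \tag{6}$$

**A Lyapunov function.** Put
$$u_A=\int A(\psi-\mu_T),\qquad u_V=\int V(\psi-\mu_T),\qquad y=\langle A\rangle_T,$$
so that $T'=-\gamma(u_A+y)$. As in [1], differentiating $E$ gives
$$E'=-T\int\frac{|\nabla f|^2}f\mu_T-\frac{T'}{T^2}u_V\le-\rho TE+\frac\gamma{T^2}(u_A+y)u_V.$$
Let $D(T)=w\int_{T_*}^T\langle A\rangle_S\,S^{-2}\,dS$. By Assumption 1, the quantities $D$, $y^2$ and $(T-T_*)^2$ are comparable on $I$. Moreover,
$$\begin{aligned}(E+D)'&\le-\rho TE+\frac\gamma{T^2}(u_A+y)(u_V-wy)\\&=-\rho TE+\frac{\gamma}{4wT^2}\Big[(u_V+wu_A)^2-(2wy+wu_A-u_V)^2\Big].\end{aligned}$$
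Since $\operatorname{Var}_{T_*}(V+wA)=2w(1+r)\sigma_A\sigma_V$, inequality (6) and $\gamma\le\kappa\gamma_c$ yield
$$(E+D)'\le-\rho T\Big(1-(1+\eta)\kappa\frac{T_*^3}{T^3}\Big)E-\frac\gamma{4wT^2}(2wy+wu_A-u_V)^2.$$
Choose $\eta$ and then $\mathcal E_1$ so small that $T\in I$ and the first parenthesis is at least $(1-\kappa)/2$. By (6), $y^2\le C\big[(2wy+wu_A-u_V)^2+E\big]$. Hence $(E+D)'\le-c\gamma(E+D)$ as long as $\mathcal E\le\mathcal E_1$.

The quantities $E+D$ and $\mathcal E$ are comparable. If $\mathcal E_0$ is small enough, the level $\mathcal E_1$ is therefore never reached, and the theorem follows. ∎

### 4.2 Proof of Proposition 3

Take $\langle V\rangle_{T_*}=0$ and let $\mathcal L=-T_*\Delta+\nabla V\cdot\nabla$. With $\psi=\mu_{T_*}(1+\phi)$ and $T=T_*+\vartheta$, the linearized system is
$$\phi'=-\mathcal L(\phi-\vartheta V/T_*^2),\qquad \vartheta'=-\gamma\langle A\phi\rangle_{T_*}.$$
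Assumption 2 implies that the spectral gap of $\mathcal L$ is at least $\lambda=\rho T_*/2$. Write its nonzero eigenvalues as $\lambda l_k$ with $l_k\ge1$, and let $A_k,V_k$ be the coefficients of $A,V$ in an orthonormal eigenbasis. An eigenvalue $\lambda s$ with $\operatorname{Re}s\ge0$ must have $\vartheta\ne0$, and so
$$s+\sum_k\frac{m_kl_k}{s+l_k}=0,\qquad m_k=\frac{\gamma A_kV_k}{\lambda T_*^2}.$$
We have $\sum m_k>0$ by (2). By the Cauchy–Schwarz inequality, the negative parts satisfy
$$\sum_k m_k^-=\tfrac12\sum_k(|m_k|-m_k)\le\frac{\gamma(1-r)\sigma_A\sigma_V}{\rho T_*^3}<1.$$

If $s$ is not real, the imaginary part of the equation gives $\sum m_kl_k/|s+l_k|^2=1$. The real part then gives
$$1+2\operatorname{Re}s=-\sum_km_k\frac{l_k(l_k-1)}{|s+l_k|^2}\le\sum_km_k^-<1,$$
a contradiction. If $s\ge0$ is real, multiplying the equation by $1+s$ gives
$$0=s(1+s)+\sum_km_k+s\sum_km_k\frac{l_k-1}{s+l_k}\ge s^2+\sum_km_k>0,$$
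again a contradiction. ∎

### 4.3 Proof of Proposition 4

Set
$$\nu_0=\frac{e_1+v}{|e_1+v|},\qquad b=e_1\cdot\nu_0=v\cdot\nu_0=\sqrt{\frac{1+r}2},\qquad \chi=b-\frac1{gb},\qquad \varsigma=1-\frac{2\chi}L.$$
The hypothesis $g(1+r)>2$ says exactly that $\chi>0$. Let
$$\mathcal K=\big\{z:\ L^{2/3}\le\xi\le2L,\ \ |z|\le2\xi,\ \ z_1\ge r\xi/2\big\},\qquad\text{where }\xi=\nu_0\cdot z.$$
Constants in $O(\cdot)$ depend only on $r$ and $g$, and those in $O_L(\cdot)$ may also depend on $L$. For a unit vector $\nu$, write $\Pi_\nu=\mathrm{Id}-\nu\nu^{\mathsf T}$.

The main step concerns the following system, which describes (4) in a thin layer above $\theta=1$:
$$y'=z_1-r,\qquad z'=-\widehat B(y)z. \tag{7}$$

**Claim.** *For large $L$, there is a bounded Lipschitz positive semidefinite $\widehat B$, vanishing for $y\le0$, such that every solution of (7) starting in $\{0\}\times\mathcal K$ returns to $y=0$ with*
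$$z=-\varsigma\xi\nu_0+O(L^{-1/3}),\qquad\text{where }\xi=\nu_0\cdot z(0). \tag{8}$$

**A dragging estimate.** Let $\nu(y)$ be a Lipschitz unit vector field, and let $\omega$ be continuous with $|\partial_y\nu|\le\omega$. Suppose that $|y'|\le U$ and $z'=-k\,\omega(y)\Pi_{\nu(y)}z$. Then $|z|$ is nonincreasing. With $z_\perp=\Pi_\nu z$, we have almost everywhere
$$|z_\perp|'\le-k\omega|z_\perp|+\omega|y'||z(0)|,\qquad |(\nu\cdot z)'|\le U\omega|z_\perp|.$$
Integrating the first inequality bounds both $|z_\perp|$ and $\int\omega|z_\perp|$. We obtain
$$\begin{aligned}|z_\perp(s)|&\le|z_\perp(0)|\,e^{-k\int_0^s\omega}+\frac{U|z(0)|}k,\\ \big|(\nu\cdot z)(s)-(\nu\cdot z)(0)\big|&\le\frac{U|z(0)|}k\Big(1+\int_0^s\omega|y'|\Big).\end{aligned} \tag{9}$$
Suppose now that $y$ has moved monotonically across an interval on which $\int\omega\,dy$ lies between two fixed positive constants. Since $\int\omega\,ds\ge U^{-1}\int\omega\,dy$, it follows that
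$$\big|z(s)-(\nu\cdot z)(0)\,\nu(y(s))\big|\le C\,U|z(0)|/k. \tag{10}$$

**The turning region $y\ge1$.** Let $\nu_1=\sin\varphi\,e_1+\cos\varphi\,e_3$, where $\varphi$ is the small angle with $\sin\varphi=4rL^{-2/3}$. We first study solutions starting from $(1,\xi\nu_1)$ with $L^{2/3}\le\xi\le2L$.

For $y\ge1$, we take $\widehat B$ block diagonal. On $(z_1,z_2)$, it is
$$\omega_1(y)\big(k_1\Pi_{(\cos\vartheta,\sin\vartheta)}+L^{-4}\,\mathrm{Id}\big),\qquad \omega_1=\min(1,y-1),\qquad \vartheta=\min\big((y-2)_+,\tfrac\pi2\big).$$
On $(z_3,z_4)$, it is $L^{-2}\omega_2(y)\Pi_{\nu(y)}$. Here $\omega_2\ge0$ is a fixed smooth function of integral $\pi$, supported in $J=[2+\frac\pi6,2+\frac\pi3]$. The unit vector $\nu$ turns from $-e_3$ at the left end of $J$ to $\varsigma e_3+\sqrt{1-\varsigma^2}\,e_4$ at the right end, with $|\partial_y\nu|\le\omega_2$.

Remove the scalar damping in the first block by an integrating factor and apply (9). This gives $(z_1,z_2)=\zeta(\cos\vartheta,\sin\vartheta)+O_L(1/k_1)$, where $\zeta=z_1\cos\vartheta+z_2\sin\vartheta$. By Gronwall's lemma, as $k_1\to\infty$ the pair $(y,\zeta)$ converges on bounded time intervals, uniformly in $\xi$, to the solution of
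$$y'=\zeta\cos\vartheta(y)-r,\qquad \zeta'=-L^{-4}\omega_1(y)\zeta,\qquad \zeta(0)=\xi\sin\varphi\ge4r.$$
The pair $(z_3,z_4)$, which is driven by $y$, converges as well. We analyze the limit.

The point $y=2+\frac\pi2$ is never reached, since the velocity there is $-r$. So the velocity $u=y'$ satisfies $u+r>0$ and
$$u'=-(u+r)\big(L^{-4}\omega_1+u\tan\vartheta\big). \tag{11}$$
Up to time $5/r$, we have $\zeta\ge3r$ for large $L$, and hence $u\ge r/2$ while $y\le2+\frac\pi3$. The interval $J$ is thus crossed before time $5/r$. This crossing changes $(z_3,z_4)$ by $O(L^{-2}\cdot L)=O(L^{-1})$.

While $y\ge2$, $\zeta$ decays exponentially. Therefore $u$ must change sign, and $y$ must come back to $2$. By (11), $u'<0$ at every zero of $u$ with $y>1$, so the sign changes only once. Also by (11), $u'>0$ whenever $u\le-2L^{-4}$ and $\vartheta\ge\frac\pi6$. The return crossing of $J$ therefore has speed at most $2L^{-4}$. Apply (10) to it with $U=2L^{-4}$ and $k=L^{-2}$. After this crossing,
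$$z_3e_3+z_4e_4=-\varsigma\xi\cos\varphi\,e_3+O(L^{-1}).$$
For $1\le y\le2$, the velocity is nonincreasing in time. So $y$ returns to $1$ with $u<0$, that is, with $0<\zeta<r$. As $\xi\sin^2\varphi=O(L^{-1/3})$, at that moment
$$z_1<r,\qquad \nu_1\cdot z=-\varsigma\xi+O(L^{-1/3}). \tag{12}$$

Both crossings of $y=1$ are transversal, and the range of $\xi$ is compact. We can thus fix a finite $k_1$ for which the solution still returns to $y=1$ and satisfies (12). The same then holds for all starting vectors close enough to $\xi\nu_1$.

**The entrance region $0\le y\le1$.** Here we take $\widehat B=k_0\omega_0(y)\Pi_{\nu(y)}$ on $\mathbb R^4$. The smooth unit vector $\nu$ equals $\nu_0$ on $[0,\frac13]$, equals $\nu_1$ on $[\frac23,1]$, and stays in the spherical cap $e_1\cdot\nu\ge\sin\varphi$. The Lipschitz function $\omega_0\ge|\partial_y\nu|$ is positive on $(0,1)$ and vanishes at both ends.

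Start in $\{0\}\times\mathcal K$. While $y\le\frac13$, the vector $z$ lies on the segment from $z(0)$ to $\xi\nu_0$, on which $z_1>r$. So $y$ increases to $\frac13$. From then on, (10) gives $z=\xi\nu(y)+O_L(1/k_0)$ as long as $y$ increases. Since $\xi\,e_1\cdot\nu\ge4r$, it does keep increasing if $k_0$ is large. The solution thus enters the turning region as close to $\xi\nu_1$ as we wish, and comes back satisfying (12).

The same argument applies to the descent from $1$ to $0$. Indeed, the returning vector $z$ and all the vectors $(\nu_1\cdot z)\,\nu(y)$ have first coordinate less than $r$. Taking $k_0$ large gives (8) and proves the Claim.

**One half-period.** Define
$$B(\theta)=\frac gd\,\widehat B\Big(\frac{|\theta|-1}d\Big),\qquad d>0.$$
Put $\theta=1+dy$ and multiply time by $g/d$. Near $\theta=1$, system (4) becomes
$$y'=z_1-r-rdy,\qquad z'=-\widehat B(y)z+d\,(y'v-z/g).$$
This is a regular perturbation of (7). By compactness and transversality, for small $d$ every solution starting in $\{1\}\times\mathcal K$ returns to $\theta=1$ satisfying (8), with $\theta\le\frac32$ in between. Since $|z|$ is nonincreasing in (7), we may also assume $0.9\,\xi\le|z|\le2\xi+1$ in between.

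Next, $B=0$ for $|\theta|\le1$. As long as $|z+\varsigma\xi\nu_0|\le10$, we have $\dot\theta=-gb\varsigma\xi+O(1)<0$ and
$$\frac{dz}{d\theta}=v-\frac z{\dot\theta}=v-\frac{\nu_0}{gb}+O(L^{-2/3}).$$
The right-hand side has norm at most $3$, so this regime lasts until $\theta=-1$. Its component along $\nu_0$ is $\chi+O(L^{-2/3})$. The solution therefore crosses $\theta=-1$ transversally at a point $z=-\tilde z$, where
$$\tilde z=\tilde\xi\nu_0+O(1),\qquad \tilde\xi:=\nu_0\cdot\tilde z=\xi+2\chi(1-\xi/L)+O(L^{-1/3}). \tag{13}$$

**Iteration.** The durations of these half-periods are bounded above and below on $\mathcal K$. By Gronwall's lemma, a $\delta$-solution starting in $\{1\}\times\mathcal K$ follows the exact solution through the crossing of $\theta=-1$, with uniform error tending to $0$ with $\delta$. For $L$ large and then $\delta$ small, it therefore satisfies $|\theta|\le2$ and $\xi/2\le|z|\le5L$ during the half-period. It also satisfies (13), with the last remainder at most $\chi/2$ in absolute value. Consequently,
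$$\tilde\xi\le2L,\qquad \tilde\xi\ge\xi+\chi/2\ \text{ if }\xi\le L/2,\qquad \tilde\xi\ge L/2\ \text{ if }\xi\ge L/2.$$
Since $\tilde z_1=b\tilde\xi+O(1)$ and $b>1/\sqrt2$, we get $\tilde z\in\mathcal K$.

System (4) is invariant under $(\theta,z)\mapsto(-\theta,-z)$, so the argument can be iterated. The initial values in the statement belong to $\mathcal K$ for large $L$. After finitely many half-periods, $\xi\ge L/2$ holds forever. From then on $|z|\ge L/4$, and $z_1$ is alternately at least $L/4$ and at most $-L/4$ at the ends of the half-periods. ∎

### 4.4 Proof of Proposition 5

**The base form.** Under $\pi_T$, each coordinate $i_l$ is a sum of $n$ independent bits with parameter $\frac12+O(n^{-1/2})$. Let $Q_T^0(F)$ be the sum, over all $4n$ bits, of the expected variance of $F$ in that bit. This is a nearest-neighbor network on $\mathcal S$.

Applying (F2) to each bit and then (F3) gives $\operatorname{Ent}_{\pi_T}(F^2)\le(2+o(1))Q_T^0(F)$. Since $X$ is affine in the bits, $Q_T^0(F,X)=\operatorname{Cov}_{\pi_T}(F,X)$. By (5), this differs from $\pi_T(F(X-x_T))$ by at most $o(1)\|F\|_{L^2(\pi_T)}$.

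**Additional jumps.** For $e\in\mathbb Z^4$, with $\pi_T=0$ outside $\mathcal S$, define
$$Q_T^e(F)=\frac n4\sum_i\sqrt{\pi_T(i)\pi_T(i+e)}\,(F_{i+e}-F_i)^2.$$
Summation by parts gives $Q^e_T(F,X)=e\,\pi_T(FY_e)$, where
$$Y_e(i)=\frac{\sqrt n}2\left(\sqrt{\frac{\pi_T(i-e)}{\pi_T(i)}}-\sqrt{\frac{\pi_T(i+e)}{\pi_T(i)}}\right).$$
On $\{|X|\le n^{1/10}\}$, the identity $\binom n{j+1}/\binom nj=\frac{n-j}{j+1}$ gives
$$\ln\frac{\pi_T(i\pm e)}{\pi_T(i)}=\mp\frac2{\sqrt n}\,e\cdot(X-x_T)+O\Big(\frac{1+|X|^2}n\Big).$$
Thus $Y_e=e\cdot(X-x_T)+O(n^{-3/10})$ on this set. On its complement, $Y_e$ and $X$ are bounded by a power of $n$, and the probability is at most $Ce^{-cn^{1/5}}$ by Hoeffding's inequality. Hence $Y_e-e\cdot(X-x_T)\to0$ in $L^2(\pi_T)$, uniformly in $T$.

Finally, $B_T$ can be approximated uniformly on $I$ by finite sums $\sum_eb_e(T)ee^{\mathsf T}$, with $e\in\mathbb Z^4$ and continuous $b_e\ge0$. To see this, interpolate $B_T$ linearly on a fine grid, and approximate the eigenvectors at the nodes by rational vectors. Fix a sufficiently accurate approximation. Then $Q_T=Q_T^0+\sum_eb_e(T)Q_T^e$ has both required properties for large $n$. ∎

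### 4.5 Proof of Proposition 6

**The chambers.** Write $\mathcal S=\{1,\dots,S\}$. In the torus of side $S+4$, let $\Omega_i$ be the interior of the union of the boxes
$$[0,S+1]\times[i,i+w_i]\times[0,1],\qquad [i,i+w_i]^2\times[1,2],\qquad [i,i+w_i]\times[0,S+1]\times[2,3].$$
Each chamber consists of a lower bar and an upper bar joined by a post. Choose $w_i\in(0,\frac12]$ so that the volumes $|\Omega_i|$ are proportional to the $m_i$. The chambers are connected Lipschitz domains with disjoint closures. For $i\ne j$, the lower bar of $\Omega_i$ faces the upper bar of $\Omega_j$ across the empty box
$$(j,j+w_j)\times(i,i+w_i)\times(1,2).$$
Put $Z_T=\sum_i|\Omega_i|e^{-V_i/T}$.

**Prescribing the temperature dependence.** Given $\Lambda>0$ and $\beta_0\in\mathbb R$, define a step function $W$ on $(1,2)$. It equals $\Lambda$ on an initial interval of length $e^{-\Lambda\beta_0}/(2\cosh\Lambda\beta_0)$, and $-\Lambda$ elsewhere. Its resistance is
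$$\mathcal R(T)=\int_1^2e^{W/T}=\frac{\cosh\big(\Lambda(1/T-\beta_0)\big)}{\cosh\Lambda\beta_0}.$$
The kernels $\Lambda/(\pi\cosh\Lambda\beta)$ form an approximate identity as $\Lambda\to\infty$. By convolution and Riemann sums, every nonnegative continuous function on $I$ is a uniform limit of finite sums $\sum_ks_k/\mathcal R_k(T)$ with $s_k>0$.

Connectedness of the network and compactness of $I$ give $(\max F-\min F)^2\le CQ_T(F)$. A small uniform change of the conductances thus changes $Q_T(F,F')$ by a small multiple of $Q_T(F)^{1/2}Q_T(F')^{1/2}$. By a diagonal argument, it suffices to prove (a)–(d) when each $Z_Tc_{ij}(T)$, $i<j$, is exactly such a finite sum.

**The potential.** For each term $k$ of the sum for $(i,j)$, place a vertical tube $\Sigma_k\times(1,2)$ in the corresponding empty box. The squares $\Sigma_k$ have fixed distinct centers and area $s_k\ell^2$, where $\ell\to0$. Set
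$$V=V_i\ \text{ on }\Omega_i,\qquad V=W_k(q_3)\ \text{ on tube }k,\qquad V=H:=3T_{\max}\ln(1/\ell)\ \text{ elsewhere}.$$
We call the last region the wall. The potential will be smoothed below. Its partition function is $Z_T^\ell=Z_T+O(\ell^2)$.

The torus $\mathcal M$ is obtained by multiplying all lengths by $\ell$. We keep the unscaled coordinates, in which
$$\mathcal D_T(f,h)=\ell^{-2}\int\nabla f\cdot\nabla h\;\mu_T.$$
We abbreviate $\mathcal D=\mathcal D_T(f)$. Constants $C$ do not depend on $\ell$.

Let $\iota=i$ on $\Omega_i$, and $\iota=1$ outside the chambers. Let $\bar f_i$ be the Lebesgue average of $f$ on $\Omega_i$. Define $h_T^F=F_i$ on $\Omega_i$ and, on a tube from $\Omega_i$ to $\Omega_j$,
$$h_T^F=F_i+\frac{F_j-F_i}{\mathcal R_k(T)}\int_1^{q_3}e^{W_k/T}.$$
Make this definition on tubes of a fixed small width. There, $h_T^F$ is a combination of finitely many fixed Lipschitz functions, with coefficients linear in $F$ and smooth in $T$. Extend these functions to Lipschitz functions on the torus. Then $h_T^F$, $\nabla h_T^F$ and $\partial_Th_T^F$ are bounded independently of $\ell$.

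The tubes have volume $O(\ell^2)$, and $e^{-H/2T}\le\ell^{3/2}$. This proves (a) and (b), with $G$ provisionally the union of the chambers.

**Proof of (c).** Let $f_k^-$ and $f_k^+$ be the averages of $f$ over the lower and upper ends of tube $k$. The trace embedding $H^1(\Omega_i)\to L^4(\partial\Omega_i)$ and the Poincaré inequality give
$$|f_k^--\bar f_i|\le|\Sigma_k|^{-1/4}\|f-\bar f_i\|_{L^4(\partial\Omega_i)}\le C\ell^{-1/2}\|\nabla f\|_{L^2(\Omega_i)}\le C\ell^{1/2}\mathcal D^{1/2}, \tag{14}$$
and likewise for $f_k^+-\bar f_j$. On tube $k$, direct integration and the Cauchy–Schwarz inequality give, respectively,
$$\ell^{-2}\!\int\nabla f\cdot\nabla h_T^F\,e^{-V/T}=\frac{s_k}{\mathcal R_k}(f_k^+-f_k^-)(F_j-F_i),$$
$$\ell^{-2}\!\int|\nabla f|^2e^{-V/T}\ge\frac{s_k}{\mathcal R_k}(f_k^+-f_k^-)^2.$$
The chambers contribute nothing to $\mathcal D_T(f,h_T^F)$. The wall contributes at most $C\ell^{-1}e^{-H/2T}\mathcal D^{1/2}\le C\ell^{1/2}\mathcal D^{1/2}$. Summing over the tubes, dividing by $Z_T^\ell$ and using (14) proves (c). In particular, $|\bar f_i-\bar f_j|\le C\mathcal D^{1/2}$ for all $i,j$.

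**Proof of (d).** Choose $p\in(2,6)$ with $3\frac{T_{\max}}{T_{\min}}\big(\frac12-\frac1p\big)<1$. We bound the contribution of each region to $\|f-\bar f_\iota\|_p$.

On the chambers, the Sobolev–Poincaré inequality gives $C\ell\,\mathcal D^{1/2}$.

On a tube, stretch the cross-section to a unit square and apply the same inequality on the cube, relative to the average on one face. This gives
$$\|f-f_k^-\|_{L^p(\text{tube})}\le C\ell^{2/p-1}\|\nabla f\|_{L^2(\text{tube})}\le C\ell^{2/p}\mathcal D^{1/2}.$$
Since $|f_k^--\bar f_1|\le C\mathcal D^{1/2}$, the tube contributes at most $C\ell^{2/p}\mathcal D^{1/2}$.

For the wall, use the Sobolev–Poincaré inequality on the whole torus, where $V\le H$. The contribution is at most
$$Ce^{-H/pT}\|\nabla f\|_{L^2(dq)}\le C\ell\,e^{(H/T)(1/2-1/p)}\mathcal D^{1/2}=o(1)\mathcal D^{1/2}.$$

**Smoothing.** For fixed $\ell$, replace $V$ by $\min V+\phi\,(V-\min V)$. Here $0\le\phi\le1$ is smooth, vanishes near the boundaries of the pieces on which $V$ is constant, and equals $1$ outside an open set $\mathcal N$ of arbitrarily small volume. Let $G$ be the union of the chambers with $\mathcal N$ removed.

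The weight $e^{-V/T}$ can only increase, and the partition function changes by $O_\ell(|\mathcal N|)$. The old form $\mathcal D$ is therefore at most $1+O_\ell(|\mathcal N|)$ times the new one. By the Hölder and Sobolev inequalities, the additional errors are:

- $O_\ell(|\mathcal N|^{1/2})$ in (a) and (b);
- $O_\ell(|\mathcal N|^{1/2})\,\mathcal D^{1/2}$ in the second part of (c);
- $O_\ell(|\mathcal N|^{1/p-1/6})\,\mathcal D^{1/2}$ in (d).

Taking $|\mathcal N|$ small enough in terms of $\ell$ preserves (a)–(d).

**Proof of (e).** We split the entropy into a coarse part and local parts, as is usual for metastable measures [13]. Let $\hat\pi_i=\mu_T(\iota=i)$, $\mu^i=\mu_T(\cdot\,|\,\iota=i)$ and $F_i=\|f\|_{L^2(\mu^i)}$. Then
$$\operatorname{Ent}_{\mu_T}(f^2)=\operatorname{Ent}_{\hat\pi}(F^2)+\sum_i\hat\pi_i\operatorname{Ent}_{\mu^i}(f^2).$$
The sum is $o(1)\mathcal D$ by (F4) and (d). By (F2) and (a), the first term is at most $(C_0+o(1))Q_T(F)$.

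By (d), $\big|F_i-|\bar f_i|\big|\le o(1)\mathcal D^{1/2}$. Since $Q_T(|\bar f|)\le Q_T(\bar f)$, property (c) gives $Q_T(F)\le(1+o(1))\mathcal D$. ∎

### 4.6 Proof of Theorem 2

**Choice of parameters.** By the hypothesis on $\gamma$, there is $\lambda>\rho T_*/2$ such that
$$g=\frac{\gamma s_As_V}{\lambda T_*^2}\qquad\text{satisfies}\qquad g(1+r_0)>2.$$
Choose a continuous function $k:I\to(\rho/2,\infty)$ which equals $\lambda T_*^2/T^3$ near $T_*$. Fix $R$ with $s_AR/5>M$ and $R^2/33>M$.

For large $L$, let $v$, $B$ and $\delta$ be as in Proposition 4 with $r=r_0$. Put
$$\theta(T)=\frac LR\,s_V\Big(\frac1{T_*}-\frac1T\Big),\qquad x_T=\frac RL\,\theta(T)\,v,\qquad B_T=B(\theta(T)).$$
Define $T^0$ and $T^1$ by $\theta(T^0)=1$ and $\theta(T^1)=1-2L^{2/3}$. As $L\to\infty$, the temperature $T^1$ and all temperatures with $|\theta|\le3$ tend to $T_*$. Moreover,
$$|x_{T^0}-x_{T^1}|=2RL^{-1/3}\to0.$$
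Fix $L$ so large that these deviations are small compared with $\min(\varepsilon,1,T_*)$, and that these temperatures lie in the part of $I$ where $k=\lambda T_*^2/T^3$.

Apply Proposition 5 to $x_T$ and $B_T$. Then apply Proposition 6 to the network $k(T)Q_T$, with $V_i=s_V\,v\cdot X(i)$ and $m_i=\pi_{T_*}(i)e^{V_i/T_*}$. The measures $\pi_T$ in the two propositions coincide.

From now on, $o(1)$ denotes a quantity made arbitrarily small by taking $\eta$ small, then $n$ large, and then a late enough term of the sequence in Proposition 6. Constants $C$ are independent of these three choices.

**The observable and the assumptions.** Let $A_\perp$ be a smooth function which equals $s_A(e_1-r_0v)\cdot X(\iota)$ on $G$ and has the same supremum norm as this function on $G$. Set
$$A=\frac{r_0s_A}{s_V}\,V+A_\perp-\text{constant},$$
with the constant chosen so that $\langle A\rangle_{T_*}=0$. If $r_0=1$, then $A_\perp=0$, which gives the last assertion of the theorem.

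By (a), the functions $V-V_\iota$ and $A-s_AX_1(\iota)$ tend to zero along the sequence in every $L^q(\mu_T)$ with $q<\infty$, uniformly in $T$. With (5), this gives
$$(\sigma_A,\sigma_V,r)=(s_A,s_V,r_0)+o(1),\qquad \partial_T\langle A\rangle_T=\frac{r_0s_As_V+o(1)}{T^2}\quad\text{on }I.$$
So Assumption 1 holds with $\alpha=r_0s_As_V/(2T_{\max}^2)$ and $a=2r_0s_As_V/T_{\min}^2$.

Assumption 2 follows from (e), because $(2+\eta)/\min k<4/\rho$ for small $\eta$.

For Assumption 3, choose $K\ge2T_*(1+s_A/s_V)$ such that $\mathbb E\,e^{(s_A+s_V)|Z|/K}<2$ for a standard Gaussian vector $Z$ in $\mathbb R^4$. The contribution of $G^c$ is $o(1)$ by (a), and that of $G$ is controlled by (a) and (5). The constants $\alpha,a,K$ do not depend on $\varepsilon$ or $M$.

**Initial data.** For the solution starting from $(T^0,\mu_{T^1})$, define
$$N(t)=\int f^2\mu_T,\qquad \theta(t)=\theta(T(t)),\qquad z(t)=\theta(t)\,v-\frac LR\int h^X_{T(t)}\,\psi.$$
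With $\beta_j=1/T_*-1/T^j$ for $j=0,1$, properties (a) and (5) give
$$N(0)=\frac{\langle e^{(2\beta_1-\beta_0)V}\rangle_{T_*}\,\langle e^{\beta_0V}\rangle_{T_*}}{\langle e^{\beta_1V}\rangle_{T_*}^2}=e^{|x_{T^0}-x_{T^1}|^2}+o(1).$$
Since $\int(f-1)^2\mu_T=N-1$ and $E\le\ln N$, item 1 follows from the choice of $L$. We also have $N(0)\le2$, $\theta(0)=1$ and $z(0)=2L^{2/3}v+o(1)$.

**A bound uniform in time.** Let $N_0>2$ be a constant to be chosen. Let $[0,t_*)$ be the maximal interval on which the solution exists and satisfies $|\theta|<3$, $|z|<6L$ and $N<N_0$. On this interval, (b) and the Cauchy–Schwarz inequality give
$$\int\big(X(\iota)-x_T\big)\psi=-\frac RLz+o(1),\qquad \int A\psi=s_A\frac RL(r_0\theta-z_1)+o(1). \tag{15}$$
Once these errors are at most $1$, we have $|T'|\le C$ with $C$ independent of $N_0$. Writing $\mathcal D=\mathcal D_T(f)$, we obtain from (1)
$$N'=-2T\mathcal D-\frac{T'}{T^2}\int\big(V-\langle V\rangle_T\big)f^2\mu_T.$$

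We have $|\langle V\rangle_T|\le C$. For each fixed $s>0$, (F1), Assumption 2, (a) and (5) give
$$\int|V_\iota|f^2\mu_T\le\frac{\operatorname{Ent}_{\mu_T}(f^2)+N\ln\langle e^{s|V_\iota|}\rangle_T}s\le\frac4{\rho s}\mathcal D+C_sN.$$
By (d) and the equivalence of norms on $\mathbb R^{\mathcal S}$, we have $\|f\|_p^2\le C_n(N+\mathcal D)$, with $C_n$ fixed along the sequence. Hence
$$\int|V-V_\iota|f^2\mu_T\le\|V-V_\iota\|_{p/(p-2)}\|f\|_p^2=o(1)(N+\mathcal D).$$
Taking $s$ large, we conclude that
$$N'\le-T_{\min}\mathcal D+C_1N, \tag{16}$$
with $C_1$ independent of $N_0$.

Jensen's inequality for the probability $f\mu_T$ gives $\int f^2\ln f\,\mu_T\ge N\ln N$. Therefore
$$\mathcal D\ge\frac\rho4\operatorname{Ent}_{\mu_T}(f^2)\ge\frac\rho4N\ln N.$$
It follows from (16) that $N\le\max\big(2,e^{4C_1/(\rho T_{\min})}\big)$. We choose $N_0$ to be this number plus one. Integrating (16) then gives
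$$\int_J\mathcal D\,dt\le C(1+|J|)\qquad\text{for every interval }J\subset[0,t_*). \tag{17}$$

**Reduction to the Gaussian model.** By (1),
$$\frac d{dt}\int h_T^X\psi=-T\,\mathcal D_T(f,h_T^X)+T'\int\partial_Th_T^X\,\psi.$$
The last term is $o(1)$ by (b). By (a) and (d), we have $\|\bar f\|_{L^2(\pi_T)}\le C(1+\mathcal D^{1/2})$ and
$$\pi_T\big(\bar f(X-x_T)\big)=\int\big(X(\iota)-x_T\big)\psi+o(1)(1+\mathcal D^{1/2}).$$
Combining (c), Proposition 5 and (15), we find
$$\mathcal D_T(f,h_T^X)=-k(T)\frac RL\big(\mathrm{Id}+B(\theta)\big)z+o(1)(1+\mathcal D^{1/2}).$$
Also by (15),
$$\theta'=\frac{\gamma s_As_V}{T^2}(z_1-r_0\theta)+o(1).$$

Introduce the time $\tau$ by $d\tau=Tk(T)\,dt=\lambda(T_*/T)^2dt$, and denote $\tau$-derivatives by dots. Then
$$\dot\theta=g(z_1-r_0\theta)+o(1),\qquad \dot z=\dot\theta\,v-z-B(\theta)z+o(1)(1+\mathcal D^{1/2}).$$
In view of (17), the three choices can be made so that $(\theta,z)$ is a $\delta$-solution of (4) on its whole domain.

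**Conclusion.** Proposition 4 gives $|\theta|\le2$ and $|z|\le5L$ on $[0,t_*)$, and we know that $N\le N_0-1$. The temperature stays in $I$, so the solution could be continued, with the strict bounds defining $t_*$, past any finite $t_*$. Hence $t_*=\infty$, and item 2 holds.

At arbitrarily large times $z_1\ge L/4$, and at arbitrarily large times $z_1\le-L/4$. By (15), $\int A\psi$ is then at most $-s_AR/5$, respectively at least $s_AR/5$.

Finally, apply (F1) to $\Phi=-\frac RL\,z\cdot(X(\iota)-x_T)$, and use (a), (5) and (15). At all large times,
$$E\ge\frac{R^2}{2L^2}|z|^2-o(1)\ge\frac{R^2}{32}-o(1)\ge M.$$
This proves item 3. ∎
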